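\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\TV}{TV}

\title{All or Nothing: The Sample Threshold for Learning\\ Generic Tanh Neural Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural sampler with fewer inputs than outputs produces a singular distribution. Unless an estimate matches part of its support exactly, every $f$-divergence between the two takes its largest value. We determine how many noiseless samples such a match requires. We treat fully connected tanh or logistic samplers of any depth whose layers are all wider than the latent dimension $k$, for almost every choice of weights. There is an explicit threshold $\nu$ that depends only on the layer widths. With fewer than $\nu$ samples, every estimator is almost surely singular to the true distribution. With more than $\nu$ samples, the data almost surely determine all weights and all latent codes, up to permutations and sign changes of units and an affine map of the latent space. For Gaussian latent noise the remaining error, in every $f$-divergence, is that of fitting a Gaussian in $\R^k$. At constant width at least $2k$, the threshold is of the order of the number of units, far below the number of weights. The proof combines the Ax--Schanuel theorem with the symmetries of the network. It does not give an efficient algorithm.
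\end{abstract}

\section{Introduction}
A generative neural sampler draws a latent vector $z\in\R^k$ and outputs $x=G_\theta(z)\in\R^d$, where $G_\theta$ is a feedforward network. We write $Q_\theta$ for the law of $x$. From outputs $x_1,\dots,x_n$ alone we may want to recover three things:
\begin{itemize}
\item \emph{The distribution.} Find $\hat Q$ that is close to $Q_\theta$ in a statistical divergence.
\item \emph{The weights.} Find $\theta$, up to the symmetries of the network.
\item \emph{The codes.} Find the latent vectors that produced the data.
\end{itemize}

Nowozin, Cseke and Tomioka~\cite{fgan} address the first task. They extend adversarial training~\cite{gan} to an objective for each $f$-divergence. They expect a sufficiently rich model to be learned well from sufficiently many samples, and the choice of divergence to matter only under misspecification. Their work leaves open how many samples are sufficient.

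The question is delicate because $k<d$ in their image models and in many others. Then $Q_\theta$ lives on a $k$-dimensional surface, and an arbitrarily small error in the weights can make every $f$-divergence maximal~\cite{arjovsky}. This is often taken as a reason to give up on $f$-divergences. But a surface is also very informative, since each sample imposes $d-k$ exact equations on the weights.

We show that for generic tanh samplers these equations determine the network as soon as a layer-by-layer count of unknowns allows it. Assuming noiseless samples and layers wider than $k$, we prove the following for almost all weights.
\begin{itemize}
\item We give an explicit number $\nu$ such that $n>\nu$ samples determine the weights and the codes up to symmetry, and $n<\nu$ samples do not (Theorem~\ref{thm:main}).
\item Below $\nu$, every estimator has maximal error in every $f$-divergence. Above $\nu$, with Gaussian latent noise, the optimal total variation error has order $\min\{1,k/\sqrt n\}$, whatever the size of the network (Theorem~\ref{thm:learn}).
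\item If only $k$ is known, then one more sample than there are parameters also determines the depth and the widths (Theorem~\ref{thm:arch}).
\end{itemize}

\section{Method}
We first describe the model and its unavoidable ambiguities. We then count equations and state that the count is exact.

\subsection{Tanh Samplers and Their Symmetries}
Fix widths $m_0=k,m_1,\dots,m_L=d$. We assume throughout that
\begin{equation}\label{eq:wide}
L\ge2,\qquad k\ge1,\qquad m_\ell>k\quad\text{for }\ell=1,\dots,L.
\end{equation}
The parameter $\theta=(W_\ell,b_\ell)_{\ell\le L}\in\R^p$ defines
\[
h_0=z,\qquad a_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\tanh(a_\ell),\qquad G_\theta(z)=a_L .
\]
Layer $\ell$ has $p_\ell=m_\ell(m_{\ell-1}+1)$ parameters, and $p=\sum_\ell p_\ell$. Logistic hidden units give the same model after a linear change of parameters. A known injective output nonlinearity can be undone and changes nothing. The latent law is assumed to have a density, and ``almost every'' refers to Lebesgue measure.

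We collect $n$ codes as the columns of $Z\in\R^{k\times n}$ and write the data matrix as
\[
X=\Phi(\theta,Z)=\big(G_\theta(z_1),\dots,G_\theta(z_n)\big).
\]
Two kinds of transformation leave $X$ unchanged. The first applies a signed permutation matrix $\Pi$ to a hidden layer,
\[
(W_\ell,b_\ell,W_{\ell+1})\mapsto(\Pi W_\ell,\Pi b_\ell,W_{\ell+1}\Pi^{-1}).
\]
The second applies one invertible affine map to all codes and absorbs its inverse into $(W_1,b_1)$. We call two pairs $(\theta,Z)$, or two parameters $\theta$, \emph{equivalent} if they differ by such transformations.

\subsection{The Threshold}
The affine group has dimension $k(k+1)$, so the first $\ell$ layers have
\[
c_\ell=p_1+\dots+p_\ell-k(k+1)
\]
effective parameters. The matrix $W_\ell$ has rank at most $r_\ell=\min\{m_{\ell-1},m_\ell\}$. Once $m_{\ell-1}+1$ samples have been spent on $(W_\ell,b_\ell)$, each further sample passes $r_\ell$ numbers through this layer. These must account for the $c_{\ell-1}+nk$ unknowns that precede it. This suggests the condition $r_\ell(n-m_{\ell-1}-1)\ge c_{\ell-1}+nk$ for every $\ell\ge2$, that is, $n\ge\nu$ with
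\begin{equation}\label{eq:nu}
\nu=\max_{2\le\ell\le L}\nu_\ell,\qquad
\nu_\ell=\frac{c_{\ell-1}+r_\ell(m_{\ell-1}+1)}{r_\ell-k}.
\end{equation}
A count of this kind does not exclude hidden dependencies among the equations, nor distant solutions. Our main result excludes both.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:wide}. For almost every $(\theta,Z)\in\R^p\times\R^{k\times n}$ the following hold.
\begin{itemize}
\item[(a)] If $n>\nu$, every $(\theta',Z')$ with $\Phi(\theta',Z')=\Phi(\theta,Z)$ is equivalent to $(\theta,Z)$.
\item[(b)] If $n<\nu$, this equation has solutions with uncountably many pairwise inequivalent $\theta'$.
\end{itemize}
\end{theorem}

The competitor $(\theta',Z')$ is arbitrary: it may be degenerate or have very large weights. The only sample size not covered is $n=\nu$, when $\nu$ is an integer.

The proof is in the supplementary material. Its idea is to regard all hidden preactivations, on all samples, as functions of $(\theta,Z)$. To each rational subspace of their span we assign a number, a transcendence degree minus a dimension. This number is submodular, so it has a unique smallest minimizer, which inherits all symmetries of the network and of the sample. Only four candidates per layer remain, and we can compare them directly. The Ax--Schanuel theorem then forces any two explanations of the same data to share this minimizer, and from it we recover the units.

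\subsection{Example: Fully Connected Generators}
If $m_1\ge\dots\ge m_L$, the maximum in \eqref{eq:nu} is attained at the last layer and
\[
\nu=\frac{p-k(k+1)}{d-k}.
\]
For constant width $m$ this equals $k+1+(L-1)m(m+1)/(m-k)$. When $m\ge2k$ it has order $Lm$, while $p$ has order $Lm^2$.

Table~\ref{tab:ex} lists some values. Its third row has the layer sizes of the MNIST generator of~\cite{fgan}, with tanh units in place of ReLUs. Its last row shows that the overall count can fail for expanding networks, since there $c_L/(d-k)\approx521.7$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrr}
\toprule
Widths $m_0,\dots,m_L$ & Parameters $p$ & $\nu$ & Smallest $n>\nu$\\
\midrule
$1,2,2$ & $10$ & $8$ & $9$\\
$10,1000,1000,1000,1000,1000$ & $4{,}015{,}000$ & $4055.44$ & $4056$\\
$100,1200,1200,784$ & $2{,}503{,}984$ & $3646.03$ & $3647$\\
$20,200,400,784$ & $398{,}984$ & $643.63$ & $644$\\
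\bottomrule
\end{tabular}
\caption{Thresholds computed from \eqref{eq:nu}.}\label{tab:ex}
\end{table}

\section{An Estimator for All $f$-divergences}
For convex $f$ with $f(1)=0$, let $D_f(P\|Q)=\int q\,f(p/q)$, where $p,q$ are densities with respect to a common dominating measure and the usual conventions apply where they vanish. Its largest possible value is $f(0)+\lim_{u\to\infty}f(u)/u$. It takes this value whenever $P$ and $Q$ are mutually singular.

\subsection{Interpolation Method}
Algorithm~\ref{alg} is stated for standard Gaussian latent noise. It first fits the surface and then fits a Gaussian to the recovered codes. It does not depend on $f$. Its output is again a sampler of the given architecture, because the fitted mean and covariance can be absorbed into the first layer.

\begin{algorithm}[ht]
\caption{Interpolation Method}\label{alg}
\begin{algorithmic}[1]
\State Find any $\theta'$ and $z'_1,\dots,z'_n$ with $G_{\theta'}(z'_s)=x_s$ for all $s$.
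\State Compute the empirical mean $\bar z'$ and covariance $S'$ of $z'_1,\dots,z'_n$.
\State Return the law $\hat Q$ of $G_{\theta'}(z)$ for $z\sim\cN(\bar z',S')$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
An estimator is any measurable, possibly randomized, map from $n$ independent samples to distributions on $\R^d$. Since $\Phi$ is continuous, the choice in line~1 can be made measurably.

\begin{theorem}\label{thm:learn}
Assume \eqref{eq:wide}.
\begin{itemize}
\item[(a)] Let the latent law have a density and let $n<\nu$. For every estimator and almost every $\theta$, the output is almost surely singular to $Q_\theta$.
\end{itemize}
Now let the latent law be $\cN(0,I_k)$ and let $n>\nu$. There is a set $\Theta_0\subset\R^p$ of full measure with the following properties.
\begin{itemize}
\item[(b)] For $\theta\in\Theta_0$, Algorithm~\ref{alg} almost surely satisfies, for all $f$,
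\[
D_f(Q_\theta\|\hat Q)=D_f\big(\cN(0,I_k)\,\|\,\cN(\bar z,S)\big),
\]
where $\bar z$ and $S$ are the empirical mean and covariance of the true codes.
\item[(c)] For universal constants $c,C>0$ and every $\Theta_1\subset\Theta_0$ of full measure,
\[
c\min\Big\{1,\frac k{\sqrt n}\Big\}\le\inf_{\hat Q}\sup_{\theta\in\Theta_1}\mathbb E\,\TV(Q_\theta,\hat Q)\le C\min\Big\{1,\frac k{\sqrt n}\Big\}.
\]
\end{itemize}
\end{theorem}

Learning a generic sampler with Gaussian latent noise to small total variation error $\varepsilon$ therefore takes $\Theta(\nu+k^2/\varepsilon^2)$ samples. The size of the network and the accuracy enter additively. When $\nu\gg k^2$ and $\nu$ is not an integer, a single additional sample takes the optimal error from one to nearly zero. Part (a) applies in particular to $f$-GAN training, for every $f$ and every discriminator.

\subsection{Unknown Architecture}
Say that a network \emph{interpolates} the data if its image contains $x_1,\dots,x_n$.

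\begin{theorem}\label{thm:arch}
Assume \eqref{eq:wide} and $n>p$. For almost every $(\theta,Z)$, consider all interpolating tanh networks with $k$ inputs, of any depth and any widths. Those with the fewest parameters have the true architecture and are equivalent to $\theta$.
\end{theorem}

\subsection{Practical Considerations}
These are statements about the information in exact real-valued samples. Line~1 of Algorithm~\ref{alg} solves a nonlinear system, and we bound neither its running time nor its sensitivity to noise. The exceptional null set of weights matters. For instance, the incoming weights of a unit whose outgoing weights vanish can never be recovered. Networks with tied weights, including convolutional ones, also form a null set and are not covered. Neither are ReLU units.

\section{Related Work}
\emph{Learning neural samplers.} Guarantees in total variation or Kullback--Leibler divergence are known for invertible generators~\cite{bai,liang} and for one-layer ReLU generators~\cite{wu}. For deep injective generators with low-dimensional support, Bai, Ma and Risteski~\cite{bai} obtain guarantees in Wasserstein distance. Chen et al.~\cite{poly} recover polynomial generators efficiently in a smoothed setting, while learning shallow ReLU generators is hard for statistical query algorithms~\cite{hard}. Theorem~\ref{thm:learn} treats deep singular samplers, with matching upper and lower bounds, at the price of generic weights and exact data. The joint fit of weights and codes in Algorithm~\ref{alg} is the idea of generative latent optimization~\cite{glo}.

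\emph{Identifiability from the input--output map.} The closest earlier result is Fefferman's theorem~\cite{fefferman} that a generic deep tanh network is determined by the function it computes. It extends work of Sussmann~\cite{sussmann} and is generalized in~\cite{vlacic}. Sontag~\cite{sontag} shows that $2p+1$ generic experiments distinguish all distinguishable members of an analytic family with $p$ parameters. We use his dimension argument for Theorem~\ref{thm:arch}. Jacobian ranks of two-layer networks are computed in~\cite{madden}, and finite supervised sample complexity for general definable networks is shown in~\cite{kratsios}. In all these works the inputs are observed. Here they are unknown, and we find the number of samples needed.

\emph{Identifiability of latent variables.} Nonlinear independent component analysis is not identifiable in general~\cite{hyvarinen}. Identifiability can be restored by auxiliary variables~\cite{khemakhem}, or by piecewise affine generators with Gaussian mixture priors~\cite{kivva}. These results use the whole data distribution. Theorem~\ref{thm:main} uses finitely many samples and needs only that the latent law has a density.

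\emph{Functional transcendence.} Our main tool is Ax's theorem~\cite{ax}. The function $\delta$ in our proof is a predimension in the sense of Hrushovski~\cite{hrushovski}. Predimensions and their smallest minimizers were applied to exponential fields by Zilber~\cite{zilber} and Kirby~\cite{kirby}. That the smallest minimizer of a symmetric submodular function is symmetric is also a standard device. Our contribution is to compute this minimizer for a network evaluated at $n$ unknown inputs, and to recover the network from it.

\section{Discussion}
For a generic well-specified tanh sampler, the difficulty of learning in $f$-divergence lies almost entirely in finding the support. This takes an explicit finite number of samples, and the same estimator then serves every divergence. Whether a practical training method can approach the threshold is open. So are the threshold for other activations and the way in which observation noise smooths the transition.

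\clearpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Introduction}
Section~\ref{s:tools} collects five lemmas. Sections~\ref{s:main}, \ref{s:learn} and~\ref{s:arch} prove the three theorems.

Functions are real analytic on a connected open set. By the identity theorem, restriction to a smaller open set preserves all linear and algebraic relations among them. We write $\td(\cdot)$ for the transcendence degree over $\R$ of the field generated by the listed functions, where a matrix stands for its entries. The \emph{rank} of a family of functions is the maximal rank of its Jacobian, which is attained almost everywhere.

A \emph{space} is a $\Q$-vector space $E$ of functions that contains the real constants and for which $\dim E:=\dim_\Q(E/\R)$ is finite. Spans are rational and include the constants. We write $e^E=\{e^\alpha:\alpha\in E\}$.

Derivations are field derivations that vanish on $\R$. They need not obey the chain rule for $\tanh$. In characteristic zero a derivation extends to any larger field, and an element is algebraic over a subfield if and only if every derivation that kills the subfield kills the element. For $h=\tanh a$, the identity $e^{2a}=(1+h)/(1-h)$ gives
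\begin{equation}\label{eq:logder}
\frac{\partial e^a}{e^a}=\frac{\partial h}{1-h^2}\qquad\text{for every derivation }\partial .
\end{equation}
Finally, $A_\ell,H_\ell\in\R^{m_\ell\times n}$ are the preactivations and activations on the $n$ samples, viewed as functions of $(\theta,Z)$. Thus $X=A_L$. The number of hidden units is $U=m_1+\dots+m_{L-1}$.

\section{Tools}\label{s:tools}

\begin{lemma}[Ax]\label{l:ax}
For every space $E$ and finite family of functions $\xi$,
\[
\td(\xi,E,e^E)\ge\dim E+\rank(\xi,E).
\]
\end{lemma}
\begin{proof}
Without $\xi$ this is \cite[Theorem~3]{ax}. In general, choose $\rank(\xi,E)-\rank(E)$ members of $\xi$ whose differentials are independent modulo those of $E$. They are algebraically independent over $\R(E,e^E)$, because differentiating a minimal algebraic relation would give a linear relation among the differentials.
\end{proof}

\begin{lemma}[Sussmann~\cite{sussmann}]\label{l:suss}
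If $\varphi_1,\dots,\varphi_j$ are nonconstant affine functions on $\R^t$, no two equal up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_j$ are linearly independent.
\end{lemma}

Call $\theta$ \emph{irrational} if the rows of each $W_\ell$ are linearly independent over $\Q$. Almost every $\theta$ is irrational.

\begin{lemma}\label{l:free}
For irrational $\theta$, the entries of $z,h_1,\dots,h_{L-1}$ are algebraically independent functions of $z$. The entries of $\theta,Z,H_1,\dots,H_{L-1}$ are algebraically independent functions of $(\theta,Z)$.
\end{lemma}
\begin{proof}
Suppose $z,h_1,\dots,h_{\ell-1}$ are algebraically independent. If $\sum_{j\le\ell}v_j^\top a_j$ is constant with rational $v_j$, then each $v_j^\top W_j$ vanishes, so each $v_j$ vanishes. Lemma~\ref{l:ax} with $\xi=z$ now gives $\td(z,h_1,\dots,h_\ell)\ge k+m_1+\dots+m_\ell$. The first claim follows by induction.

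For the second, a nonzero polynomial in $\theta,Z,H_1,\dots,H_{L-1}$ stays nonzero when a suitable irrational $\theta$ is substituted. The values of $(z,h_1,\dots,h_{L-1})$ then form a Zariski dense set, and so does its $n$-th Cartesian power.
\end{proof}

We call $\theta,Z,H_1,\dots,H_{L-1}$ the \emph{free variables}. A rational linear relation among preactivations gives a multiplicative relation among their exponentials. Hence the $nU$ hidden preactivations are linearly independent over $\Q$ modulo constants.

\begin{lemma}\label{l:last}
Let $\F\supset\R$ be a field and $b\in\F^d$. Let the entries of $W\in\F^{d\times m}$ and $H\in\F^{m\times n'}$ be algebraically independent over $\R$. Suppose $q=n'-m-1$ satisfies $q\ge2$ and $dq\ge m+1$. Let $\partial$ be a derivation with
\[
\partial(WH+b\one^\top)=0,\qquad \partial H_{is}=(1-H_{is}^2)(\beta_i+\Lambda_{is}),
\]
where $\beta_i\in\F$ and $\Lambda$ is a real matrix. Then $\partial W=0$, $\partial b=0$ and $\partial H=0$.
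\end{lemma}
\begin{proof}
Absorb the constant rows of $\Lambda$ into $\beta$. Let $w_i$ be the columns of $W$, let $H_i$ and $\Lambda_i$ be rows, and put $g_i=(1-H_{is}^2)_s$. With $\circ$ the entrywise product, the hypothesis reads
\[
(\partial W)H+(\partial b)\one^\top+\sum_i\beta_i\,w_ig_i+M=0,\qquad M=\sum_iw_i(g_i\circ\Lambda_i).
\]
We claim that if $\Lambda$ has a nonconstant row, then the matrices $\be_j\one^\top$, $\be_jH_i$, $w_ig_i$ and $M$ are linearly independent over $\F$. This forces $\Lambda=0$. The family without $M$ does not involve $\Lambda$ and is then independent too, so $\partial W$, $\partial b$ and $\beta$ vanish.

The entries of these matrices are real polynomials in $W,H$. It therefore suffices to prove the claim at one real value of $(W,H)$. Relabel so that $\Lambda_{11}\ne\Lambda_{12}$. Split $\{1,\dots,m\}$ into $d$ possibly empty groups of size at most $q$, the first containing $1$ and having size at most $q-1$. Set $w_i=\be_j$ for $i$ in group $j$.

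Let $\sigma_i\in\R^{n'}$ be the row with $-1$ in position $i+2$ and $+1$ elsewhere. For rows $v_i$ and small $\eta>0$, set $g_1=\eta v_1$, $g_i=\eta^2v_i$ for $i>1$, and $H_{is}=\sigma_{is}\sqrt{1-g_{is}}$. After rescaling, the matrices converge as $\eta\to0$ to
\[
\be_j\one^\top,\qquad\be_j\sigma_i,\qquad w_iv_i,\qquad\be_1(v_1\circ\Lambda_1).
\]
Take $v_1=(1,1,0,\dots,0)$. Then $v_1$ and $v_1\circ\Lambda_1$ span the first two coordinate directions, while $\one^\top,\sigma_1,\dots,\sigma_m$ are independent on the remaining coordinates. Each limit matrix occupies a single row, and each row is used at most $m+1+q=n'$ times. The other $v_i$ can thus be chosen to make the limits independent. Independence persists for small $\eta$.
\end{proof}

\begin{lemma}\label{l:sheet}
Let $F,F':\R^t\to\R^{t'}$ be analytic with $\rank F'\le\rank F$. For almost every $\omega$ and every $\omega'$ with $F'(\omega')=F(\omega)$, there is a local analytic diffeomorphism $\psi$ with $\psi(\omega)=\omega'$ and $F'\circ\psi=F$.
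\end{lemma}
\begin{proof}
Let $\kappa=\rank F$, and call a subset of $\R^{t'}$ negligible if its $\kappa$-dimensional Hausdorff measure is zero. The image under $F'$ of the points where its Jacobian has rank below $\kappa$ is negligible, by Sard's theorem in the form \cite[3.4.3]{federer}.

For each of the two maps, cover the points of Jacobian rank $\kappa$ by countably many open sets on which the map is a submersion onto an embedded analytic $\kappa$-manifold. For two such manifolds, the common points at which their germs differ form a negligible set. Indeed, on a connected chart of one, local equations of the other vanish either identically or only on a null set.

The union of all these negligible sets has a null preimage under $F$. Take $\omega$ outside this preimage and of Jacobian rank $\kappa$. Then $F$ at $\omega$ and $F'$ at $\omega'$ are submersions onto the same germ of a manifold, and the constant rank theorem gives $\psi$.
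\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:main}
In the inductions below we remove the last layer and treat $A_{L-1}$ as the output. This does not increase $\nu$. We allow $L=1$ as a base case, with the hypothesis $n>\nu$ replaced by $n\ge k+1$. Note that $n>\nu$ implies $n>m_\ell+1$ for all $\ell<L$.

For $L\ge2$ abbreviate $W=W_L$, $b=b_L$, $H=H_{L-1}$, $m=m_{L-1}$ and $r=r_L$. The inequality $n>\nu_L$ says that $(n-m-1)(r-k)>c_{L-1}+k(m+1)$. Since $c_{L-1}\ge2(m-k)\ge2(r-k)$, it gives
\[
(n-m-3)(r-k)>m+1 .
\]
So when $n>\nu$, Lemma~\ref{l:last} applies to the last layer with all $n$ samples, and also with any $n-1$ of them.

\subsection{A Subspace Determined by the Data}
Let $\cA$ be the space spanned by the entries of $A_1,\dots,A_{L-1}$. Let $\Delta\subset\cA$ be spanned by the differences $(A_\ell)_{is}-(A_\ell)_{it}$ between two samples at the same hidden unit. For any space $E$ put
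\[
\delta(E)=\td(X,E,e^E)-\dim E,\qquad\text{and let}\quad N=c_L+nk .
\]
Transcendence degree is submodular and dimension is modular, so
\begin{equation}\label{eq:sub}
\delta(E+E')+\delta(E\cap E')\le\delta(E)+\delta(E').
\end{equation}

\begin{lemma}\label{l:hull}
Let $n>\nu$. Then $\rank(X,\cA)=\delta(\cA)=\delta(\Delta)=N$. Every space $E\subset\cA$ with $\delta(E)\le N$ contains $\Delta$.
\end{lemma}
\begin{proof}
\emph{The values at $\cA$ and $\Delta$.} A generic fiber of the polynomial map $(W_1,b_1,Z)\mapsto A_1$ is one orbit of the affine group. Hence $\td(A_1)=\rank(A_1)=c_1+nk$. The field of $X,\cA,e^{\cA}$ is algebraic over the field of $A_1$, the parameters of layers $2,\dots,L$, and the $nU$ activations. This gives $\delta(\cA)\le N$.

By Lemma~\ref{l:free}, the rows of each hidden $H_\ell$ together with $\one^\top$ are generically independent. So $A_1,\dots,A_L$ determine the parameters of layers $2,\dots,L$ analytically, and $\rank(X,\cA)\ge N$. Lemma~\ref{l:ax} makes both inequalities equalities.

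Passing from $\Delta$ to $\cA$ adds the $U$ functions $(A_\ell)_{i1}$. In the free variables each of them contains its own hidden bias, whereas $X,\Delta,e^\Delta$ are algebraic over the free variables other than the hidden biases. The transcendence degree thus rises by at least $U$, and $\delta(\Delta)\le N$.

\emph{Symmetry.} By \eqref{eq:sub}, the minimizers of $\delta$ among subspaces of $\cA$ are closed under intersection. So there is a unique smallest one. Permutations of the samples and signed permutations of hidden units preserve $\cA$ and permute the entries of $X$. They therefore preserve $\delta$ and its smallest minimizer.

Identify $\cA/\R$ with one copy of $\Q^n$ for each hidden unit. A sign change negates one copy and fixes the others, so an invariant space is a direct sum over units. Permuting units shows that all units of layer $\ell$ have the same summand $E_\ell\subset\Q^n$. Permuting samples shows that
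\[
E_\ell\in\{0,\ \Q\one,\ \one^\perp,\ \Q^n\}.
\]
It remains to prove that every space $E$ of this form has $\delta(E)\ge N$, with equality only if $E_\ell\supset\one^\perp$ for all $\ell$. We use induction on $L$. For $L=1$ we have $E=\R$ and $\delta(E)=\td(A_1)=N$. For $L\ge2$, let $E^+$ be the part of $E$ in layer $L-1$ and $E^-$ the part in earlier layers.

\emph{Case 1: $E_{L-1}\subset\Q\one$.} The functions $X$ and $e^{E^+}$ are algebraic over $W,b,H$. The functions $e^{E^-}$ are algebraic over other free variables and have transcendence degree $\dim E^-$. Therefore
\[
\delta(E)\ge\td(X,e^{E^+})-\dim E^+ .
\]
We bound the right side by a Jacobian rank in the free variables, at a generic real point with $|H_{is}|<1$. Let $R\subset\R^n$ be the span of $\one$ and the rows of $H$. The differential of $X=WH+b\one^\top$ has image $\R^d\otimes R+\operatorname{im}(W)\otimes\R^n$, of dimension $p_L+r(n-m-1)$.

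If $E_{L-1}=\Q\one$, the $m$ functions $\prod_s(1+H_{is})/(1-H_{is})$ raise this rank by $m=\dim E^+$. To see this, move in the direction $\dot H=u\one^\top$, $\dot b=-Wu$, $\dot W=0$. This fixes $X$ and changes the logarithm of the $i$-th function at the rate $2u_i\sum_s(1-H_{is}^2)^{-1}$. In both subcases,
\[
\delta(E)\ge p_L+r(n-m-1)=N+(r-k)(n-\nu_L)>N .
\]

\emph{Case 2: $E_{L-1}\supset\one^\perp$.} By \eqref{eq:logder}, a derivation that kills $X$ and $e^{E^+}$ satisfies the hypothesis of Lemma~\ref{l:last} with $\Lambda=0$. Hence $W,b,H$ are algebraic over $\R(X,e^{E^+})$. The functions $E^+,E^-,e^{E^-}$ are algebraic over the other free variables. So
\begin{align*}
\td(X,E,e^E)&\ge p_L+mn+\td(E^+,E^-,e^{E^-})\\
&\ge p_L+\dim E^++\td(A_{L-1},E^-,e^{E^-}),
\end{align*}
where the last step uses that $mn-\dim E^+$ further functions complete $E^+$ to the span of $A_{L-1}$. Thus $\delta(E)\ge p_L+\delta^-(E^-)$, where $\delta^-$ belongs to the network without its last layer. For that network $N$ is replaced by $N-p_L$, and the induction hypothesis finishes the proof.
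\end{proof}

\subsection{Uniqueness Above the Threshold}
We prove part (a) by induction on $L$. For $L=1$, the data generically span a $k$-dimensional affine plane. Any other $(W'_1,b'_1)$ that fits them parametrizes the same plane, which gives equivalence.

Let $L\ge2$. Apply Lemma~\ref{l:sheet} with $F=F'=\Phi$. For almost every $(\theta,Z)$, each competing solution is the image of $(\theta,Z)$ under an analytic diffeomorphism $\psi$, defined on an open box $O$ around $(\theta,Z)$, with $\Phi\circ\psi=\Phi$. Let $\F$ be the fraction field of the analytic functions on $O$, and let a prime denote composition with $\psi$. Then $X'=X$, and Lemmas~\ref{l:free}, \ref{l:last} and~\ref{l:hull} apply to the primed functions, with the same $\delta$.

\emph{Step 1: $\Delta=\Delta'$.} Lemma~\ref{l:ax} gives $\delta(\cA+\cA')\ge\rank(X,\cA)=N$. By \eqref{eq:sub}, $\delta(\cA\cap\cA')\le N$, so Lemma~\ref{l:hull} gives $\Delta\subset\cA'$. Since $\delta(\Delta)=N$, the primed version of that lemma gives $\Delta'\subset\Delta$. The reverse inclusion follows in the same way.

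\emph{Step 2: the last hidden layer can be recognized in $\Delta$.} Write $y_s\in\F^m$ for column $s$ of $A_{L-1}$. For a sample index $t$, let $\Delta_t$ be the span of the entries of $y_s-y_{s'}$ with $s,s'\ne t$. Let $\lambda:\Delta\to\Q$ be $\Q$-linear and zero on constants. We claim that $\lambda$ vanishes on $\Delta_t$ if and only if some derivation of $\F$ satisfies
\begin{equation}\label{eq:inv}
\partial e^\alpha=\lambda(\alpha)e^\alpha\quad(\alpha\in\Delta),\qquad\partial x_s=0\quad(s\ne t).
\end{equation}

Fix $s_0\ne t$. Suppose $\lambda$ vanishes on $\Delta_t$. Extend it to $\cA$ by setting it to zero on all hidden preactivations of sample $s_0$. It then vanishes on $y_s$ for every $s\ne t$. Define a derivation on the free variables by $\partial\theta=0$, $\partial Z=0$ and $\partial h=(1-h^2)\lambda(a)$ for each hidden activation $h=\tanh a$. Any extension to $\F$ satisfies \eqref{eq:inv}, by \eqref{eq:logder}.

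Conversely, suppose \eqref{eq:inv} holds. By \eqref{eq:logder}, Lemma~\ref{l:last} applies to the samples $s\ne t$ with $\Lambda_{is}=\lambda\big((y_s-y_{s_0})_i\big)$. It gives $\partial H_{is}=0$ for these samples, so $\Lambda=0$. This proves the claim.

Condition \eqref{eq:inv} refers only to $X$ and $\Delta$. Hence $\Delta_t=\Delta'_t$ for every $t$. Intersecting over $t\notin\{s,s'\}$ shows that $y_s-y_{s'}$ and $y'_s-y'_{s'}$ span the same space. So for all $s\ne s'$,
\begin{equation}\label{eq:P}
y'_s-y'_{s'}=P_{ss'}(y_s-y_{s'})+\text{constant},\qquad P_{ss'}\in GL_m(\Q).
\end{equation}

\emph{Step 3: the units match.} Fix $s$, and let $\partial$ be an ordinary partial derivative in a coordinate of $z_s$. It kills $x_t$ and $y_t$ for $t\ne s$. By \eqref{eq:P}, $\partial y'_t$ is the same for all $t\ne s$. Lemma~\ref{l:last}, applied to the primed network on these samples, shows that $W'$, $b'$ and all $y'_t$ with $t\ne s$ do not depend on $z_s$. By \eqref{eq:P} again,
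\[
y'_s=P_sy_s+\gamma_s,
\]
where $P_s\in GL_m(\Q)$ and $\gamma_s$ does not depend on $z_s$.

Freeze all variables except $z_s$, with $\theta$ irrational and all columns of $W$ nonzero. The identity
\[
W\tanh y+b=W'\tanh(P_sy+\gamma_s)+b'
\]
holds at $y=y_s(z_s)$. If $q$ is a common denominator of $P_s$, both sides are rational functions of the quantities $e^{2y_i/q}$. These are algebraically independent along $y_s(z_s)$ by Lemma~\ref{l:free}. So the identity holds for all $y\in\R^m$.

By Lemma~\ref{l:suss}, each coordinate of $y$ is, up to sign, a coordinate of $P_sy+\gamma_s$. Hence $P_s$ is a signed permutation, $\gamma_s=0$, $W=W'P_s$ and $b=b'$. These equalities hold for almost all frozen values, and so on all of $O$. The columns of $W'$ are generically nonzero and distinct up to sign, so $P_s$ does not depend on $s$.

After one signed permutation, the competitor therefore has the same $W$, $b$ and $A_{L-1}$ as $(\theta,Z)$. The induction hypothesis completes the proof of (a).\qed

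\subsection{Two Consequences}
By (a) and Fubini's theorem, there is a Borel set $\Theta_0$ of full measure such that, for $\theta\in\Theta_0$, uniqueness holds for every $n>\nu$ and almost every $Z$.

\begin{lemma}\label{l:pop}
Let $\theta\in\Theta_0$.
\begin{itemize}
\item[(i)] If $\theta'$ is not equivalent to $\theta$, then $\{z:G_\theta(z)\in G_{\theta'}(\R^k)\}$ is null.
\item[(ii)] Almost every $z$ is the only preimage of $G_\theta(z)$, and $G_\theta$ has rank $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $n>\nu$. If the set in (i) had positive measure, uniqueness would fail on its $n$-th power.

For (ii), take $Z$ for which uniqueness holds and $z_2,\dots,z_n$ affinely span $\R^k$. Replacing $z_1$ by another preimage of $G_\theta(z_1)$ gives an equivalent solution. The corresponding affine map fixes $z_2,\dots,z_n$, so it also fixes $z_1$. If the rank were below $k$, the constant rank theorem would contradict this injectivity.
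\end{proof}

\subsection{Ambiguity Below the Threshold}\label{s:below}
Suppose $n<\nu_\ell$. Invariance under the affine group gives $\rank A_{\ell-1}\le c_{\ell-1}+nk$. If $n\le m_{\ell-1}$, then
\[
\rank A_\ell\le\rank A_{\ell-1}+nm_\ell<c_\ell+nk .
\]
If $n>m_{\ell-1}$, the Jacobian computation in Case~1 of Lemma~\ref{l:hull} gives
\[
\rank A_\ell\le p_\ell+r_\ell(n-m_{\ell-1}-1)<c_\ell+nk .
\]
Since $X$ is a function of $A_\ell$ and the later parameters, $\rank\Phi<c_L+nk$.

Near almost every $(\theta,Z)$, the fibers of $\Phi$ therefore form a foliation with leaves of dimension greater than $k(k+1)$. By Lemma~\ref{l:pop}(ii) we may also assume that $G_\theta$ is an immersion at every $z_s$ throughout this neighborhood. The projection $(\theta,Z)\mapsto\theta$ is then an immersion on each leaf. An equivalence class of parameters is a finite union of orbits of dimension at most $k(k+1)$. It follows that
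\begin{equation}\label{eq:null}
\text{each equivalence class of parameters occupies a null subset of each leaf.}
\end{equation}
So each leaf meets uncountably many classes, which proves (b).\qed

\section{Proof of Theorem~\ref{thm:learn}}\label{s:learn}
\emph{Part (a).} Let $\mu_\theta$ be the image of $\cN(0,I_k)$ under $G_\theta$, so that $Q_\theta\ll\mu_\theta$. Equivalent parameters give measures $\mu_\theta$ with the same null sets. Inequivalent parameters in $\Theta_0$ give mutually singular ones, by Lemma~\ref{l:pop}(i).

The absolutely continuous parts of a distribution with respect to mutually singular measures have total mass at most one. So any fixed distribution is singular to $Q_\theta$ for all $\theta\in\Theta_0$ outside countably many equivalence classes.

Fix the random seed of the estimator, and consider the set of $(\theta,Z)$ with $\theta\in\Theta_0$ and $\TV\big(Q_\theta,\hat Q(\Phi(\theta,Z))\big)<1$. It is measurable, because total variation is a supremum over a countable algebra of sets. The output $\hat Q$ is constant on each leaf of Section~\ref{s:below}, so by \eqref{eq:null} this set meets each leaf in a null set. Fubini's theorem, first in countably many foliation charts and then over the seed, gives (a).

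\emph{Part (b).} The solution found in line~1 is almost surely equivalent to the true one. Thus $z'_s=T(z_s)$ and $G_{\theta'}\circ T=G_\theta$ for an invertible affine map $T$. Since $T$ carries $\cN(\bar z,S)$ to $\cN(\bar z',S')$, the output is the image of $\cN(\bar z,S)$ under $G_\theta$.

This Gaussian is almost surely nondegenerate, because $n>k$. By Lemma~\ref{l:pop}(ii), $G_\theta$ is injective on a Borel set of full measure and so has a measurable left inverse there. The data processing inequality, applied in both directions, gives the identity.

\emph{Part (c).} We have $\TV(\cN(0,I_k),\cN(\bar z,S))\le C(\|\bar z\|+\|S-I_k\|_F)$. This follows from Pinsker's inequality when $\|S-I_k\|_F\le\frac12$ and is trivial otherwise. Moreover,
\[
\mathbb E\|\bar z\|\le\sqrt{k/n},\qquad\mathbb E\|S-I_k\|_F\le\sqrt{k(k+1)/n}+k/n .
\]
Together with (b), this proves the upper bound.

For the lower bound we use that the minimax total variation risk of estimating a nondegenerate Gaussian on $\R^k$ is at least $c\min\{1,k/\sqrt n\}$; this is the result of~\cite{dmr} for the complete graph. By Fubini's theorem there is $\theta\in\Theta_0$ such that, for almost every invertible affine $T$, the parameter of $G_\theta\circ T$ lies in $\Theta_1$.

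Take any estimator with risk at most $R$ on $\Theta_1$. Given Gaussian samples in $\R^k$, apply $G_\theta$, run the estimator, and map its output back with a measurable extension of the left inverse of $G_\theta$. This has risk at most $R$ on a dense set of nondegenerate Gaussians. By continuity in total variation it has risk at most $R$ on all of them. Hence $R\ge c\min\{1,k/\sqrt n\}$.\qed

\section{Proof of Theorem~\ref{thm:arch}}\label{s:arch}

\begin{lemma}\label{l:arch}
Assume \eqref{eq:wide}, and let the entries of each $W_\ell$ be algebraically independent over $\Q$. Let $G'$ be any tanh network with $k$ inputs and $L'\ge1$ layers. Suppose $G'\circ\psi=G_\theta$ on a nonempty connected open set, with $\psi$ analytic. Then $L'\ge L$. For $1\le j<L$, each entry of $a_{L-j}$ is, up to sign, a preactivation in layer $L'-j$ of $G'\circ\psi$.
\end{lemma}
\begin{proof}
Let $K_{-1}$ be the field generated over $\R$ by $\psi$ and the hidden activations of $G'\circ\psi$. Let $E_0$ be the span of the hidden preactivations of $G'\circ\psi$. Then $\td K_{-1}\le k+\dim E_0$. Define
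\[
K_\ell=K_{\ell-1}(h_\ell)\quad(0\le\ell<L),\qquad E_\ell=E_{\ell-1}+\operatorname{span}(a_\ell)\quad(1\le\ell<L).
\]
Count the algebraic and the linear relations of layer $\ell$ by
\[
\tau_\ell=m_\ell-(\td K_\ell-\td K_{\ell-1}),\qquad\rho_\ell=m_\ell-(\dim E_\ell-\dim E_{\ell-1}),
\]
and put $\rho_L=m_L$. Linear relations exponentiate to algebraic ones, so $\tau_\ell\ge\rho_\ell$ for $1\le\ell<L$. Let $J=\sum_{\ell=1}^{L-1}(\tau_\ell-\rho_\ell)$. Lemma~\ref{l:ax} with $\xi=(z,\psi)$ gives $\td K_{L-1}\ge k+\dim E_{L-1}$, and therefore
\begin{equation}\label{eq:budget}
\tau_0+J\le k .
\end{equation}

For $1\le\ell\le L$ there is a rational matrix $R$ with $\rho_\ell$ independent rows such that $Ra_\ell$ has entries in $K_{\ell-2}$. For $\ell<L$ this holds because $E_{\ell-1}\subset K_{\ell-2}$, and for $\ell=L$ because $a_L=G'\circ\psi$. By algebraic independence, $RW_\ell$ has rank $\min\{\rho_\ell,m_{\ell-1}\}$. Hence
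\[
\tau_{\ell-1}\ge\min\{\rho_\ell,m_{\ell-1}\}.
\]
All widths except $m_0$ are at least $k+1$, so downward induction gives $\rho_1\ge k+1-J$. Thus $\tau_0\ge\min\{k+1-J,k\}$. With \eqref{eq:budget}, this forces $J=0$ and $\tau_0=k$. In particular $z$ is algebraic over $K_{-1}$.

Choose a basis $\alpha_1,\dots,\alpha_t$ of $E_{L-1}$ modulo constants in which all hidden preactivations of both networks have integer coordinates. Every element of $K_{L-1}$ is algebraic over the $k+t$ functions $\psi,e^{2\alpha_1},\dots,e^{2\alpha_t}$. Since $\td K_{L-1}\ge k+t$, these functions are algebraically independent.

The identity $W_L\tanh a_{L-1}+b_L=G'\circ\psi$ is rational in them. Its right side is affine in the last hidden activations of $G'\circ\psi$, or in $\psi$ if $L'=1$. It therefore remains true when $\psi$ and the $\alpha_i$ are treated as independent real variables. The columns of $W_L$ are nonzero, and by Lemma~\ref{l:free} the entries of $a_{L-1}$ are nonconstant and distinct up to sign. Lemma~\ref{l:suss} shows that $L'\ge2$ and that each of these entries is, up to sign, a preactivation in layer $L'-1$.

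So $a_{L-1}$ is the output of a network with $L'-1$ layers, composed with $\psi$. Repeating the argument proves the lemma.
\end{proof}

Now take $\theta\in\Theta_0$ as in Lemma~\ref{l:arch}; almost every $\theta$ qualifies. For a network $G'$ with $k$ inputs let $B(G')=\{z:G_\theta(z)\in G'(\R^k)\}$.

Suppose $B(G')$ has positive measure. Since $G_\theta$ has rank $k$, Lemma~\ref{l:sheet} supplies $\psi$. By Lemma~\ref{l:arch}, the last $L$ layers of $G'$ have widths at least $m_1,\dots,m_L$. Every layer of $G'$ has width at least $k$, because $G'$ has rank $k$. So $G'$ has more than $p$ parameters unless it has the true architecture.

There are finitely many other architectures with at most $p$ parameters. Fix one. All its sets $B(G')$ are null. They form a family definable in the real exponential field, which is o-minimal~\cite{wilkie}. In such a structure, a definable subset of $\R^t$ is null exactly when its dimension is below $t$. Also, the union of a definable $p$-parameter family of sets of dimension at most $j$ has dimension at most $p+j$ \cite[Chapter~4]{vdd}. Hence
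\[
\dim\bigcup_{G'}B(G')^n\le p+n(k-1)<nk .
\]
For almost every $Z$, no network of this architecture interpolates the data. Finally $n>p>\nu$, so Theorem~\ref{thm:main}(a) applies to the true architecture.\qed

\end{document}
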